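# THE PRICE OF CONDITIONALITY IN MINIMAX PREDICTION AND ESTIMATION UNDER RANDOM SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $N$ be an ancillary statistic in a decision problem with nonnegative loss, and let the minimax risks $r_i$ given $N=i$ be positive and finite. Minimax rules often depend on the distribution of $N$, contrary to the conditionality principle. We find by what factor, in the worst case over decision problems, the minimax risk must be exceeded if one rule is to serve all distributions of $N$. If $N$ takes $K$ values, the factor is at most $\sqrt K$, and this is asymptotically sharp. If $N\in\{1,\dots,n\}$ is the size of an i.i.d. sample, it is at most $2\sqrt{1+\log_2(r_1/r_n)}$. For polynomial rates this is $O(\sqrt{\log n})$, and that order is attained. For estimation with quadratic loss and a regular polynomial rate, the worst case is $(\log n)^{1/3+o(1)}$, provided that the statistician who knows the distribution of $N$ gives up a fraction $1/\log\log n$ of the sample. The lower bound needs no such proviso, and it occurs in estimating a mean over a suitable finite family of distributions.

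*Mathematics Subject Classification.* 62C20; Secondary 62A01, 62G05.

*Key words and phrases.* Ancillarity paradox, conditionality principle, minimax prediction, random sample size.

## 1. Introduction

Let $U_1,\dots,U_N$ be drawn independently from an unknown member $P$ of a family $\mathcal P$, and let the sample size $N$ be ancillary, with distribution $f$. We may wish to estimate $p=E_Pz(U_1)$ for a bounded vector function $z$, or to predict the sum $Y^m$ of the values of $z$ in a future sample of size $m$. According to the conditionality principle, $f$ is irrelevant once $N$ has been observed.

Minimax rules do not obey this principle. Wilczyński [14] found the minimax predictor of $Y^m$ under quadratic loss when $\mathcal P$ contains all distributions. For $m>1$ it depends on $f$, and the rule that is minimax for every fixed sample size ceases to be minimax when $N$ is random. This raises a quantitative question: how much can it cost to ignore $f$? We call a rule *conditional* if it does not depend on $f$. The *price of conditionality* is the least factor within which one conditional rule is minimax for all $f$ simultaneously.

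We bound this price without any assumption on the form of the model, and we show that the bounds cannot be substantially improved.

* For any loss and any ancillary with $K$ values, the price is at most $\sqrt K$ (Theorem 1). It can exceed $\sqrt K-1$ for infinitely many $K$. Using the conditionally minimax rule instead can cost $K/2$.
* For any loss and a random sample size at most $n$, the price is $O(\sqrt{\log n})$ whenever the minimax risk decreases at most polynomially (Theorem 1). This order is attained in a problem with rate $1/n$.
* For estimation with quadratic loss and a regular polynomial rate, the worst-case exponent of $\log n$ is $1/3$ (Theorems 2 and 3). The upper bound here is against a competitor who knows $f$ but loses a vanishing fraction of the sample.

The ancillarity paradox goes back to Brown [4], who treated linear regression. He [6] and Amrhein [1] found it for proportions under random sample size. Robins and Ritov [13] and Azriel [2] gave high-dimensional models in which ignoring the law of an ancillary has severe consequences. Ma, Zhu, Jiao and Wainwright [12] studied a ratio of the same kind as ours for off-policy evaluation in bandits, and Luo and Schapire [11] compared known and unknown horizons in online learning. These results concern particular problems. We know of no earlier sharp bound valid for all decision problems.

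Several tools are borrowed. The square root in Theorem 1 has a counterpart in universal set cover [8]. The proof of Theorem 2 uses weights for experts who may abstain [3, 5], Littlestone's idea [10] that an error lowers the remaining minimax value, a small "fingerprint" set in the manner of Kleitman and Winston [9], and a median device [7].

The last two sections contain the lower bounds and the examples.

## 2. The price of conditionality

Let $N$ take values in a finite set $I$. Given $N=i$, we observe an experiment with parameter $P\in\mathcal P$, choose an action and incur a nonnegative loss. As in prediction, the loss may involve unobserved variables. A rule $d=(d_i)_{i\in I}$ may be randomized, and $R_i(d,P)$ denotes its risk given $N=i$. For weights $w\in[0,\infty)^I$ put

$$V(w)=\inf_d\sup_{P\in\mathcal P}\sum_{i\in I}w_iR_i(d,P),\qquad r_i=V(e_i), \tag{1}$$

where $e_i$ is the $i$-th unit vector. Thus $V(f)$ is the minimax risk when the law $f$ of $N$ is known, and $r_i$ is the minimax risk given $N=i$. We assume throughout that $0<r_i<\infty$.

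The function $V$ is nondecreasing and positively homogeneous, and

$$\max_iw_ir_i\le V(w)\le\sum_iw_ir_i. \tag{2}$$

It is also subadditive: given rules for $w$ and $w'$, choose between them at $N=i$ with odds $w_i:w_i'$. Hence

$$W=\{w\ge0:\ V(w)\le1\}$$

is compact and convex. The price of conditionality is

$$\rho=\inf_d\ \sup_f\ \frac{\sup_P\sum_if_iR_i(d,P)}{V(f)}=\inf_d\ \sup_{w\in W}\ \sup_P\ \sum_iw_iR_i(d,P). \tag{3}$$

We speak of the *sampling case* when $I$ is a set of integers, $N=i$ means that $i$ i.i.d. observations are available, and the loss does not depend on $N$. Observations can then be discarded. Therefore $r_i$ is nonincreasing, and

$$V\text{ does not increase when weight is moved to larger sample sizes.} \tag{4}$$

Indeed, at a new size one may draw an old size in proportion to the weights moved there and ignore the surplus observations.

**Theorem 1.** (a) *If $N$ takes $K$ values, then $\rho\le\sqrt K$.*

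(b) *In the sampling case,*

$$\rho\le2\sqrt{1+\log_2\frac{\max_ir_i}{\min_ir_i}}\ .$$

The rule that achieves these bounds mixes the conditionally minimax rule with a minimax rule for one auxiliary distribution of $N$. For a loss that is convex in the action, the randomization can be replaced by averaging.

## 3. Proof of Theorem 1

Both parts follow from a lemma that will be used again in Section 4.

**Lemma 1.** *Let $I$ be divided into $J$ groups, which must be singletons unless we are in the sampling case. Let the numbers $s_i>0$ be constant on each group, and suppose that $\sum_{i\in B}s_iw_i\le b$ for every group $B$ and every $w\in W$. Fix $t,\varepsilon>0$. Then there are $\lambda_i\in[0,1]$ such that*

$$\sum_i\lambda_is_iw_i\le\frac J{2t}\qquad(w\in W), \tag{5}$$

*with $J/(4t)$ in place of $J/(2t)$ if all groups are singletons. Moreover, for every reserve procedure $d^0$ there is a procedure $d$ such that*

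$$\sum_iw_iR_i(d,P)\le(1+\varepsilon)bt+\sum_i\lambda_iw_iR_i(d^0,P)\qquad(w\in W,\ P\in\mathcal P). \tag{6}$$

*The reserve $d^0$ may use additional observations. The procedure $d$ needs them only to run $d^0$.*

*Proof.* Write $h\preceq i$ if $h$ and $i$ belong to the same group and $h\le i$. For $u\in W$ define

$$F_i(u)=\sum_{h\preceq i}s_hu_h,\qquad\lambda_i(u)=(1-tF_i(u))_+.$$

Consider the map that sends $u$ to the Euclidean projection of $(u_i+s_i\lambda_i(u))_{i\in I}$ onto $W$. It is continuous, so it has a fixed point $u$ by Brouwer's theorem. Write $F_i$ and $\lambda_i$ for the values at this point. The characterization of the projection gives

$$\sum_i\lambda_is_iw_i\le\sum_i\lambda_is_iu_i\qquad(w\in W).$$

A group contributes at most $\int_0^\infty(1-tx)_+\,dx=1/(2t)$ to the right side, because its terms form a lower Riemann sum. A singleton contributes at most $\max_xx(1-tx)=1/(4t)$. This proves (5).

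Choose a rule $d^u$ with $\sup_P\sum_hu_hR_h(d^u,P)\le1+\varepsilon$. Put

$$a_h=\min(1,tF_h)-\min\bigl(1,t(F_h-s_hu_h)\bigr).$$

Then $0\le a_h\le ts_hu_h$ and $\sum_{h\preceq i}a_h=1-\lambda_i$. Given $N=i$, let $d$ use $d^0$ with probability $\lambda_i$, and use $d^u_h$ with probability $a_h$ for each $h\preceq i$, discarding observations if necessary. The second alternative contributes to the left side of (6) at most

$$t\sum_B\Bigl(\sum_{i\in B}s_iw_i\Bigr)\sum_{h\in B}u_hR_h(d^u,P)\le(1+\varepsilon)bt.\qquad\square$$

To prove Theorem 1, take a reserve with $R_i(d^0,P)\le(1+\varepsilon)r_i$ for all $i$ and $P$.

For (a), use singletons and $s_i=r_i$. By (2) we may take $b=1$. Lemma 1 gives

$$\rho\le(1+\varepsilon)\Bigl(t+\frac K{4t}\Bigr).$$

Put $t=\sqrt K/2$ and let $\varepsilon\to0$.

For (b), let $r=\max_ir_i$. For each $j\ge0$, group together the sizes with $2^{-j-1}r<r_i\le2^{-j}r$, and put $s_i=2^{-j}r$ on this group. The number $J$ of nonempty groups is at most $1+\log_2(r/\min_ir_i)$. If $h$ is the largest member of a group $B$, then monotonicity and (4) give $V(w)\ge r_h\sum_{i\in B}w_i$. We may therefore take $b=2$. Since $r_i\le s_i$, Lemma 1 gives

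$$\rho\le(1+\varepsilon)\Bigl(2t+\frac J{2t}\Bigr).$$

Put $t=\sqrt J/2$ and let $\varepsilon\to0$. This proves Theorem 1. $\square$

**Remark 1.** An upper bound on $N$ need not be known. Suppose that all sample sizes $i\ge1$ are possible and that $r_i\to0$. Apply (b) separately to each of the finite ranges

$$2^l\le1+\log_2(r_1/r_i)<2^{l+1},\qquad l=0,1,\dots$$

The bound for the $l$-th range is at most $2\cdot2^{(l+1)/2}$. Summing these bounds gives one rule that is within $10\sqrt{1+\log_2(r_1/r_n)}$ of minimax for every $n$ and every $f$ on $\{1,\dots,n\}$.

## 4. Quadratic loss and a regular rate of convergence

Consider the sampling case with $I=\{1,\dots,n\}$. We estimate a functional $g(P)$, with values in a Euclidean space, under the loss $\|d-g(P)\|^2$. A nonnegative definite weight matrix can be absorbed into $g$. Both $g$ and $\mathcal P$ are arbitrary.

We say that the rate is *regular* if, for constants $A\ge1$ and $0<\alpha\le\beta$,

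$$A^{-1}(i/i')^\beta\le r_{i'}/r_i\le A(i/i')^\alpha,\qquad1\le i\le i'\le n. \tag{7}$$

Every rate of the form $r_i\asymp i^{-a}(\log 2i)^c$ with $a>0$ is regular.

Let $f^\eta$ be the distribution of $\lceil(1-\eta)N\rceil$, and define $w^\eta$ in the same way for general weights. Let $\rho_\eta$ be given by the first expression in (3), with $V(f^\eta)$ in the denominator. Thus the competitor knows $f$ but loses a fraction $\eta$ of the data. By (4), $\rho_\eta\le\rho$.

**Theorem 2.** *Suppose that the loss is quadratic and that (7) holds. Let $\eta=1/\log\log n$. Then, for $n\ge n_0$,*

$$\rho_\eta\le C(\log n)^{1/3}(\log\log n)^{2\beta+4},$$

*where $C$ and $n_0$ depend only on $A,\alpha,\beta$.*

The improvement comes from a better reserve in Lemma 1. From a large sample we can estimate the risks that various estimators would have had at much smaller sample sizes. The reserve uses these estimates to decide which estimators to trust.

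*Proof.* Write

$$\Lambda=\log n,\qquad\ell=\log\Lambda=1/\eta,\qquad\tau=\Lambda^{-1/3}.$$

Throughout, $n$ is large, and implied constants depend only on $A,\alpha,\beta$.

*Step 1. Reduction to widely spaced sample sizes.* For $N\le\Lambda$ we use Theorem 1(b). By (7) and (4), these sizes contribute $O(\sqrt\ell)\,V(f^\eta)$ to the risk.

Consider the grid of integers $\lceil(1+\eta/4)^h\rceil$ in $[\Lambda/2,n]$. For each $N>\Lambda$ there is a grid point $\nu(N)$ with

$$(1-\eta)N\le\nu(N)\le(1-\eta/2)N.$$

Move the weight of each such $N$ to $\nu(N)$. By (4), the resulting weights on the grid have $V$-value at most $V(f^\eta)$.

Divide the grid into $O(\ell^2)$ subgrids according to the residue of $h$, so that each subgrid $n_1<\dots<n_K$ satisfies

$$n_{j+1}\ge\Lambda^{3+3/\alpha}n_j,\qquad K\le\Lambda. \tag{8}$$

Since $V$ is monotone, we can treat the subgrids separately and add the bounds. Fix one of them, and let $w_j$, $r_j$, $R_j$ and $W$ now refer to its sizes $n_j$.

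At level $j$ we have $n_j$ *main* observations and two *spare* samples, each of size $\lfloor\eta n_j/4\rfloor$. It suffices to construct from these an estimator $d$ with

$$\sum_jw_jR_j(d,P)=O(\Lambda^{1/3}\ell^{2\beta+2})\qquad(w\in W,\ P\in\mathcal P). \tag{9}$$

*Step 2. Truncation of the loss.* Put

$$H=288A(9\ell^2)^\beta,\qquad\sigma_j=Hr_j,\qquad\psi_j(x)=\min(\|x\|^2/\sigma_j,\,1).$$

Split the first spare sample into $h=\lceil2\ell\rceil$ blocks, each of size at least $n_j/(9\ell^2)$. By (7), each block yields an estimate of $g=g(P)$ with risk at most $\sigma_j/144$. For each of these estimates, find the smallest closed ball centered at it that contains more than $h/2$ of them. Let $\tilde g_j$ be the center whose radius is least.

If more than $h/2$ estimates lie within distance $y$ of $g$, this least radius is at most $2y$. The selected ball contains one of these estimates, so $\|\tilde g_j-g\|\le3y$. Markov's inequality therefore gives, for $x\ge1$,

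$$\Pr\bigl(\|\tilde g_j-g\|^2>x\sigma_j\bigr)\le2^h(16x)^{-h/2}\le\Lambda^{-1}x^{-2}.$$

Given any estimate $\delta_j$, let $d_j^0$ be its projection onto the ball with center $\tilde g_j$ and radius $\sqrt{\sigma_j}$. If $g$ belongs to this ball, then $\|d_j^0-g\|^2\le4\sigma_j\psi_j(\delta_j-g)$. Otherwise $\|d_j^0-g\|\le2\|\tilde g_j-g\|$. Integrating the tail bound, we obtain

$$R_j(d^0,P)\le4\sigma_jE_P\psi_j(\delta_j-g)+8\sigma_j/\Lambda. \tag{10}$$

*Step 3. Construction of $\delta_j$.* Let $X_1,\dots,X_{K-1}$ be independent auxiliary samples from $P$, where $X_j$ has size $(\lceil\Lambda^2\rceil+\lceil\Lambda^{3/\alpha}\rceil)n_j$. The estimator $\delta_j$ will use $X_1,\dots,X_{j-1}$ and the main observations. By (8), these auxiliary samples fit into the second spare sample at level $j$. In computing risks, we may regard all levels as using the same sequence $(X_j)$.

We define recursively decreasing families $\mathcal P_j$, starting with $\mathcal P_1=\mathcal P$. We also define positive weights $\pi_j(T)$ on the subsets $T\subset\{1,\dots,K\}$, starting with $\pi_1(T)=\Lambda^{-|T|}$. The initial total weight is $(1+1/\Lambda)^K\le e$.

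For a set $M$ of levels put

$$v_j(M)=\inf_d\sup_{Q\in\mathcal P_j}\sum_{i\in M}E_Q\psi_i(d_i-g(Q)),$$

where $d_i$ uses $n_i$ observations. Write $T_{>j}=T\cap\{j+1,\dots,K\}$, and call $T$ *active* at stage $j$ if

$$v_j(T_{>j}\cup\{j\})\le v_j(T_{>j})+\tau. \tag{11}$$

For each active $T$, choose a rule $d^T$ that attains the left side of (11) to within $\tau/4$. Put

$$u_{j,T}(Q)=E_Q\psi_j(d_j^T-g(Q)).$$

The estimator $\delta_j$ draws an active $T$ with probability proportional to $\pi_j(T)$ and applies $d_j^T$ to the main observations. If no set is active, put $\delta_j=0$ and make no update. If $\mathcal P_j$ is empty, use the estimate $0$ from then on.

For the update we compute from $X_j$ estimates $\hat u_{j,T}\in[0,1]$, described below, and set

$$\mathcal P_{j+1}=\{Q\in\mathcal P_j:\ |u_{j,T}(Q)-\hat u_{j,T}|\le\tau/4\ \text{ for all active }T\}.$$

Let $y_{j,T}=(\hat u_{j,T}-2\tau)_+$, and let $\bar y_j$ be the $\pi_j$-weighted mean of these numbers over the active sets. For active $T$ put

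$$\pi_{j+1}(T)=\pi_j(T)\Bigl(1+\frac{\bar y_j-y_{j,T}}2\Bigr), \tag{12}$$

and leave the other weights unchanged. This preserves the total weight.

To obtain $\hat u_{j,T}$, first use $\lceil\Lambda^{3/\alpha}\rceil n_j$ observations of $X_j$ to form an estimate $g^*$. By (7), its risk can be made at most $2A\Lambda^{-3}\sigma_j$. Then average $\psi_j(d_j^T-g^*)$ over the remaining $\lceil\Lambda^2\rceil$ blocks of size $n_j$, and round down to a multiple of $\tau/12$. Because of the rounding there are only finitely many possible histories, so the choices above raise no question of measurability.

The function $\psi_j$ has Lipschitz constant $2/\sqrt{\sigma_j}$. Hence replacing $g$ by $g^*$ changes all the averages by at most $\tau/12$, except with probability $O(\Lambda^{-3}\tau^{-2})=O(\Lambda^{-7/3})$. Conditionally on the earlier stages, Hoeffding's inequality shows that the averages formed with $g$ are all within $\tau/12$ of their means, except with probability at most $2^{K+1}\exp(-\Lambda^{4/3}/72)$.

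The update at stage $K$ is needed only in the analysis, and there we put $\hat u_{K,T}=u_{K,T}(P)$. Thus the event

$$\mathcal E=\{|\hat u_{j,T}-u_{j,T}(P)|\le\tau/4\ \text{ for all }j\text{ and all active }T\}$$

has probability at least $1-1/\Lambda$. On $\mathcal E$, the true $P$ belongs to every $\mathcal P_j$.

*Step 4. A bound for all sets of levels.* Let

$$u_j=E_P[\psi_j(\delta_j-g)\mid X_1,\dots,X_{j-1}].$$

We claim that on $\mathcal E$, for every $M\subset\{1,\dots,K\}$,

$$\sum_{j\in M}(u_j-3\tau)_+\le4+\frac{5\ell}\tau\,v_1(M). \tag{13}$$

Construct $T\subset M$ by going backwards through $j=K,\dots,1$. Include $j$ exactly when $j\in M$ and (11) fails. This is well defined, since (11) involves only $T_{>j}$. The resulting set is active at every stage in $M\setminus T$.

Put $\Delta_j=v_j(T_{>j})-v_{j+1}(T_{>j})$, which is nonnegative because $\mathcal P_{j+1}\subset\mathcal P_j$. By construction,

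$$v_j(T_{>j-1})-v_{j+1}(T_{>j})\ge\tau\mathbf 1\{j\in T\}+\Delta_j.$$

Summing over $j$ gives

$$\tau|T|+\sum_j\Delta_j\le v_1(T)\le v_1(M). \tag{14}$$

Suppose that $T$ is active at stage $j$. For $Q\in\mathcal P_{j+1}$, the total truncated risk of $d^T$ on $T_{>j}\cup\{j\}$ is at most $v_j(T_{>j})+5\tau/4$. Its part at level $j$ is at least $\hat u_{j,T}-\tau/4$. The remaining components of $d^T$ therefore show that

$$v_{j+1}(T_{>j})\le v_j(T_{>j})+\tfrac32\tau-\hat u_{j,T}.$$

It follows that $y_{j,T}\le\Delta_j$. Averaging over all active sets also gives $u_j\le3\tau+\bar y_j$.

For $x,y\in[0,1]$ we have

$$\log\Bigl(1+\frac{x-y}2\Bigr)\ge\frac{x-y}2-\frac{(x-y)^2}4\ge\frac{x-3y}4.$$

Since $\pi_1(T)=e^{-\ell|T|}$ and $\pi_{K+1}(T)\le e$, the update (12) implies

$$\sum_{j:\ T\text{ active}}\bar y_j\le4+4\ell|T|+3\sum_j\Delta_j.$$

The levels in $T$ contribute at most $|T|$ to the left side of (13). Each of the other levels in $M$ contributes at most $\bar y_j$. Together with (14), this proves (13).

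*Step 5. Conclusion.* Let $w\in W$ and put $x_j=w_j\sigma_j$. By (2), $x_j\le H$. For $M_y=\{j:x_j>y\}$ we have $v_1(M_y)\le1/y$, because $\sigma_j\psi_j(x)\le\|x\|^2$ and $V(w)\le1$.

Integrate (13) with $M=M_y$ over $1/\Lambda\le y\le H$, and bound its left side by $K$ for smaller $y$. On $\mathcal E$ this gives

$$\sum_jx_j(u_j-3\tau)_+\le1+4H+\frac{5\ell}\tau\log(H\Lambda).$$

Outside $\mathcal E$ the sum is at most $KH$. Its expectation is therefore $O(H+\ell^2/\tau)$.

By (10), and since $1/\Lambda\le\tau$,

$$R_j(d^0,P)\le20\tau Hr_j+4\sigma_jE_P(u_j-3\tau)_+.$$

Apply Lemma 1 with this reserve, with singleton groups, $s_j=r_j$, $b=\varepsilon=1$ and $t=\Lambda^{1/3}$. We obtain

$$\sum_jw_jR_j(d,P)\le2t+20\tau H\frac K{4t}+O(H+\ell^2/\tau)=O\bigl((H+\ell^2)\Lambda^{1/3}\bigr).$$

This implies (9) and completes the proof. $\square$

We do not know whether Theorem 2 holds with $\eta=0$. For $\rho$ itself under (7) and quadratic loss, our results place the worst-case exponent between $1/3$ and $1/2$.

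## 5. The failure of every conditional estimator of a mean

**Theorem 3.** *There are absolute constants $c,C>0$ for which the following hold. In each part the problem is to estimate $E_Pz(U_1)$ under squared error, for a suitable finite family $\mathcal P$ on a finite set and a suitable real function $z$. In* (b) *and* (c), *$I=\{1,\dots,n\}$, $\eta=1/\log\log n$, and the problem may depend on $n$.*

(a) *For every $K$ there is a problem with $K$ possible sample sizes and $\rho\ge c\sqrt K$.*

(b) *For infinitely many $n$ there is a problem with $c(\log n)^{-5}/i\le r_i\le C/i$ for all $i\le n$, and*

$$\rho\ge\rho_\eta\ge c\Bigl(\frac{\log n}{\log\log n}\Bigr)^{1/2}.$$

(c) *For every large $n$ there is a problem with $c/i\le r_i\le C/i$ for all $i\le n$, and*

$$\rho\ge\rho_\eta\ge c\Bigl(\frac{\log n}{\log\log n}\Bigr)^{1/3}.$$

Part (c) shows that the exponent in Theorem 2 is sharp. Part (b) shows that it is not enough for (7) to hold up to logarithmic factors.

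*Proof.* Let $G$ be a large integer, let $D\in\{1,G\}$ and put $K=DG^2$. Divide $\{1,\dots,K\}$ into $D$ *runs* of $G^2$ consecutive integers. Put

$$\gamma=G^{-8},\qquad p_j=\gamma^j,\qquad a_j=\sqrt{p_j},\qquad n_j=\lceil(\log G)/p_j\rceil.$$

The parameter is a set $S\subset\{1,\dots,K\}$ that meets each run in an initial segment, possibly empty or complete. The distribution $P_S$ gives mass $p_j$ to each $j\in S$ and the remaining mass to $0$. With $z(0)=0$ and $z(j)=1/a_j$, the mean is

$$g(S)=\sum_{j\in S}a_j.$$

For $M\subset\{1,\dots,K\}$, let $w_M$ put weight $1/p_k$ on the sample size $n_k$ for each $k\in M$. In the following estimates we assume only that $0\le\eta\le1/\log G$.

*Estimators for known weights.* Let $\hat g$ be the sum of $a_j$ over the distinct nonzero symbols observed. By Minkowski's inequality, its root mean square error at sample size $i$ is at most

$$\sum_ja_je^{-ip_j/2}\le C/\sqrt i.$$

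If $i=\lceil(1-\eta)n_k\rceil$, then $ip_k\ge\log G-1$. Hence, for large $G$,

$$\sum_{j<k}a_je^{-ip_j/2}\le G^{-4}a_k,\qquad e^{-ip_k}\le e/G,\qquad\sum_{j>k}a_j\le2G^{-4}a_k. \tag{15}$$

The risk of $\hat g$ at this size is thus at most $4p_k/G$, and so

$$V(w_M^\eta)\le4|M|/G. \tag{16}$$

When $M$ is a run, a better estimator is available. At the size $\lceil(1-\eta)n_k\rceil$, sum $a_j$ over the observed nonzero symbols $j<k$. Add $a_k$ if $k$ begins the run or if $k-1$ has been observed. The absolute error is at most

$$2\sum_{j<k,\ j\in S,\ j\text{ unseen}}a_j+a_k\mathbf 1\{k=\min(M\setminus S)\}+\sum_{j>k}a_j.$$

The indicator equals one for at most one $k\in M$. By (15),

$$V(w_M^\eta)\le2+32G^{-8}|M|\le3\qquad\text{if }M\text{ is a run}. \tag{17}$$

*An arbitrary conditional estimator.* Fix an estimator $d$. For a parameter $S$ and a level $k$, write $S'=S\cap\{1,\dots,k-1\}$ and

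$$t_k(S')=\Pr\nolimits_{S'}\bigl(d_{n_k}>g(S')+a_k/2\bigr).$$

Suppose first that $k\notin S$. Then $g(S)\le g(S')+a_k/4$. The laws of the sample under $S$ and $S'$ are within $n_k\sum_{j>k}p_j\le1/4$ in total variation. Thus

$$k\notin S,\quad t_k(S')\ge\tfrac12\quad\Longrightarrow\quad R_{n_k}(d,P_S)\ge p_k/64. \tag{18}$$

Suppose next that $k\in S$. Then $g(S)\ge g(S')+a_k$, and $P_S\ge\bigl(1-p_k/(1-2\gamma)\bigr)P_{S'}$ as measures. For large $G$, the $n_k$-th power of this factor is at least $1/(2G)$. Thus

$$k\in S,\quad t_k(S')<\tfrac12\quad\Longrightarrow\quad R_{n_k}(d,P_S)\ge p_k/(16G). \tag{19}$$

Now build $S$ in increasing order. Within each run, include $k$ as long as $t_k(S')<1/2$. At the first $k$ with $t_k(S')\ge1/2$, omit $k$ and the rest of that run, and call $k$ a *cut*.

If some run $M$ has no cut, then (19) shows that the $w_M$-weighted risk of $d$ at $P_S$ is at least $G/16$. The competitor's value is at most $3$, by (17).

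Otherwise let $M$ be the set of the $D$ cuts. By (18), the weighted risk is at least $D/64$. The competitor's value is at most $4D/G$, by (16).

In both cases the ratio is at least $G/256$.

*Parts (a) and (b).* Take $D=1$. With $\eta=0$ we obtain (a) for $K=G^2$. The general case follows because adding sample sizes cannot lower $\rho$, and $\rho\ge1$ always.

For (b), let $n=n_K$. Then $G^2\asymp\log n/\log\log n$, and $\eta\log G\le1$. The estimator $\hat g$ gives $r_i\le C/i$. Applying (18) and (19) with $S'=\{1,\dots,k-1\}$ gives $r_{n_k}\ge p_k/(16G)$. If $k$ is the first index with $i\le n_k$, then $p_k\ge\gamma/i$. Therefore $r_i\ge G^{-9}/(16i)$, which proves (b).

*Part (c).* Take $D=G$, and choose the largest $G$ with $n_K\le n$. Then $G^3\asymp\log n/\log\log n$, and again $\eta\log G\le1$.

To make the rate regular we enlarge the family. For each $1\le h\le\lceil\log_2n\rceil+1$, introduce two new symbols with $z$-values $0$ and $2^{h/2}$. Add two distributions on this pair, which give the second symbol probability $0$ and $2^{-h}$, respectively. Their means are $0$ and $2^{-h/2}$. One observation shows whether $P$ belongs to the original family and, if not, to which pair it belongs.

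Within a pair, estimate $2^{-h/2}$ if the second symbol is seen, and $0$ otherwise. The risk is at most $2^{-h}\exp(-i2^{-h})\le1/i$, so that still $r_i\le C/i$. Conversely, take $h=\lceil\log_2i\rceil+1$. The second symbol is then unseen with probability at least $1/2$ under both members of the pair. Hence $r_i\ge2^{-h}/8\ge1/(32i)$.

For any $M$, the $w_M^\eta$-weighted risk within a pair is at most

$$\sum_k\frac{2^{-h}}{p_k}\exp\Bigl(-\frac{2^{-h}}{p_k}\Bigr)\le C.$$

Thus in the enlarged family we still have $V(w_M^\eta)\le C$ when $M$ is a run or $|M|=G$. The lower bounds $G/16$ and $G/64$ for $d$ are unchanged. Therefore $\rho_\eta\ge cG$, which proves (c). $\square$

**Remark 2.** Theorem 1 applies directly to prediction. The bounds on the price in Theorems 2 and 3 also carry over to the prediction of $Y^m$, with $r_i$ still denoting the risks for estimating $p$. As in [14], the quadratic prediction risk equals

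$$m^2E_P\|d/m-p\|^2+m\,s(P),\qquad s(P)=E_P\|z(U_1)-p\|^2.$$

Let $V$ refer to estimation, and put $s=\sup_Ps(P)$. The minimax prediction risk lies between $\max(m^2V(f),ms)$ and $m^2V(f)+ms$. Consequently, for every $m$, the price for prediction is at most one plus the price for estimation. It is at least half the price for estimation once $m\ge s/\min_ir_i$. Both statements hold for $\rho$ and for $\rho_\eta$.

## 6. Examples

The first example shows that the conditionally minimax rule does not satisfy Theorem 1(a). The other two show that both parts of that theorem are sharp.

**Example 1.** Let the parameter be $\theta\in\{0,\dots,K\}$, and use zero-one loss. For $1\le i\le K$, experiment $i$ reveals $\theta$ unless $\theta\in\{0,i\}$, in which case it returns a blank. A conditionally minimax rule must respond to a blank by guessing $0$ and $i$ with equal probabilities. Under the uniform law of $N$, its risk at $\theta=0$ is $1/2$. The rule that guesses $0$ on every blank has maximum risk $1/K$. The conditionally minimax rule therefore loses a factor of at least $K/2$.

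**Example 2.** Let $q$ be prime, and let $I$ be the set of the $K=q^2+q+1$ points of the projective plane of order $q$. The parameter is one of the $K$ lines, and the loss is zero-one. Experiment $i$ reveals the line unless the line passes through $i$, in which case it returns a blank.

There are $q+1$ lines through each point. Hence every rule satisfies $\sum_{\theta\ni i}R_i(d,\theta)\ge q$ for every $i$. Summing over $i$, we find a line $\theta$ with

$$\sum_{i\in\theta}R_i(d,\theta)\ge q.$$

Now put unit weights on the points of $\theta$. The rule that guesses $\theta$ on a blank has weighted risk at most $1$, since every other line meets $\theta$ once. Thus

$$\rho\ge q>\sqrt K-1.$$

For other values of $K$ we may repeat experiments. By the prime number theorem and Theorem 1(a), the supremum of the price over all problems with a $K$-valued ancillary is $(1+o(1))\sqrt K$.

**Example 3.** We construct a sampling problem with $r_i\asymp1/i$ for $i\le n$ and $\rho\asymp\sqrt{\log n}$.

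Let $n\ge2$, $K=\lfloor\log_2n\rfloor$ and $q=\lceil\sqrt K\rceil$. Write $1,\dots,K$ in consecutive rows of length $q$, the last possibly incomplete. Call the rows and columns *lines*, and label each with its type, row or column. There are at most $2q$ lines, and each $j$ lies on two of them.

The parameter consists of a line $\theta$ and a vector $\varphi\in\{0,1\}^K$. An observation equals $(j,\varphi_j)$ with probability $2^{-j-3}$ for each $j\le K$. It equals $\theta$ with probability $2^{-K-3}$, and is otherwise blank. An action is a vector $x\in\{0,1,\text{row},\text{column}\}^K$, and its loss is

$$\sum_{j\in\theta}2^{-j}\,\mathbf 1\bigl\{x_j\ne\varphi_j\text{ and }x_j\ne\operatorname{type}(\theta)\bigr\}.$$

Reporting every observed $\varphi_j$ gives

$$r_i\le\sum_j2^{-j}\exp(-i2^{-j-3})\le C/i.$$

Conversely, let $\varphi$ be uniform, and let $\theta$ be uniform on the two lines through $j$. If $i\le2^{j+1}$, then with probability at least $1/2$ neither $\varphi_j$ nor $\theta$ is observed. On that event every choice of $x_j$ is penalized with probability $1/2$. The average risk is therefore at least $2^{-j}/4$. In particular, $r_i\ge1/(8i)$ for $i\le n$.

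Let $w_\theta$ put weight $2^k$ on the sample size $2^k$ for each $k\in\theta$. Sum the $w_\theta$-weighted risks at $(\theta,\varphi)$ over all lines, and average over $\varphi$. By the preceding bound, the result is at least $K/2$ for every rule. Hence the weighted risk at some $(\theta,\varphi)$ is at least $K/(4q)$.

A statistician who knows $w_\theta$ can report the observed bits and write $\operatorname{type}(\theta)$ in all other coordinates. This has zero loss if the true line $\theta'$ has the same type as $\theta$. If the types differ, each integer occurs at most once as a difference $k-j$ with $k\in\theta$ and $j\in\theta'$. Even with only half of the sample, the weighted risk is then at most

$$\sum_{k\in\theta}\sum_{j\in\theta'}2^{k-j}\exp(-2^{k-j-4})\le\sum_{h\in\mathbb Z}2^h\exp(-2^{h-4})<\infty.$$

Thus $\rho\ge\rho_\eta\ge c\sqrt{\log n}$ for all $\eta\le1/2$, which matches Theorem 1(b). The example also shows that Theorem 2 does not extend to arbitrary loss functions.
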